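# THE OPTIMAL ORDER OF CONVERGENCE IN REGRESSION MODELS WITH SUBANALYTIC DESIGN

Claude

*Autonomous unpublished manuscript*

The value or a partial derivative at one point of a regression function is estimated from independent observations with bounded conditional variances. The function lies in a Hölder ball of order $s+\eta$, and the design is known. Near the point, the average distribution of the covariables is assumed to be comparable to a subanalytic image of Lebesgue measure, which may depend subanalytically on $1/n$. No nondegeneracy is required. It is proved that the minimax error has the exact order $n^{-r_0}(\log n)^{-r_1}(\log\log n)^{-r_2}\cdots$, with finitely many factors. The exponents are nonnegative and belong to the field $\mathbb Q(\eta)$, and $r_0$ is a piecewise rational function of $\eta$. Every iterated logarithm occurs for a suitable dimension, smoothness and derivative, already with i.i.d. covariables built from monomials in uniform variables.

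## 1. INTRODUCTION

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent vectors in $\mathbb R^d\times\mathbb R$ with

$$Y_i=m(X_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i|X_i]=0,\qquad \mathbb V[\varepsilon_i|X_i]\le V. \tag{1}$$

The distributions $\mu_{i,n}$ of the covariables may differ from each other and may be point masses. Their average is

$$\overline\mu_n=\frac1n\sum_{i=1}^n\mu_{i,n}. \tag{2}$$

We ask how the design determines the accuracy with which $D_\gamma m(x_0)$ can be estimated when $m$ has smoothness $s+\eta$.

For i.i.d. covariables with a positive density, Stone [16] found the optimal rate $n^{-r}$ with $r=(s+\eta-|\gamma|)/(2(s+\eta)+d)$. Fan [8] studied the efficiency of local linear estimators in this setting. Liese and Steinke [13] showed that Stone's rate persists whenever $\overline\mu_n$, viewed at the scale of the bandwidth, approaches a positive multiple of Lebesgue measure. They stressed that the rate depends on the design in general. Their definition also leaves open whether a given design has an optimal rate at all.

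Rates have since been found for several kinds of degenerate design.

- Gaïffas [10] treated regularly varying densities on the line, and Bickel and Li [2] treated smooth manifolds.
- For Lipschitz functions the mass of small balls is decisive; see Kpotufe [12] and Schmidt-Hieber and Zamolodtchikov [14].
- Wang, Deb and Mukherjee [17] considered a positive density mixed with a distribution on a thin neighborhood of a smooth manifold.
- In the related problem of density estimation, Bertin and Klutchnikoff [1] obtained rates at singular boundary points under a volume condition and a Bernstein–Markov condition. They also analyzed two irregular domains.

These results concern the value of the function. For smoothness above one, each needs a particular geometry or a stability condition for polynomials. For an arbitrary design, the theory of Donoho [5] expresses the minimax error by a modulus of continuity. This is an infinite-dimensional variational problem, and the theory does not say how its value behaves as $n\to\infty$.

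The purpose of this paper is to determine that behavior for all designs described by finitely many analytic equations, inequalities and maps on compact sets. The singularities, the dimension, the smoothness and the derivative are arbitrary. Writing $\log_i$ for the $i$-fold logarithm, we prove in Theorem 9 that the root minimax mean square error satisfies

$$R_n\asymp n^{-r_0}\prod_{i=1}^J(\log_i n)^{-r_i},\qquad r_i\in\mathbb Q(\eta),\quad r_i\ge0. \tag{3}$$

In particular, the exponents are rational if the smoothness is rational. Theorem 10 shows that no iterated logarithm can be omitted from this statement.

Resolution of singularities also underlies Watanabe's theory of singular parametric models [18]. There the rates come from volumes of subanalytic sets, which involve only a power and a single logarithm; see Comte, Lion and Rolin [4]. Theorem 10 shows that such volumes cannot describe our problem. We use instead the finiteness theorem of Fefferman [9] to turn the modulus of continuity into a covering problem for a subanalytic set of $k$-tuples. The main step, Theorem 8, finds the exact order of every such covering problem. To my knowledge, both this theorem and (3) are new.

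Section 2 introduces the designs and the estimator. Section 3 gives the lower bound, the covering problem and the main results. Section 4 discusses an explicit example and the scope of the assumptions. The longer proofs are collected in Section 5.

## 2. SUBANALYTIC DESIGNS AND THE LINEAR ESTIMATOR

Fix an integer $s\ge0$, a number $\eta\in(0,1]$, a multi-index $\gamma$ with $|\gamma|\le s$, and $x_0\in\mathbb R^d$. Let $\mathbf C^{s,\eta}$ be the space of functions on $\mathbb R^d$ for which

$$\|f\|=\max_{|\alpha|\le s}\sup_x|D_\alpha f(x)|+\max_{|\alpha|=s}\sup_{x\ne y}\frac{|D_\alpha f(x)-D_\alpha f(y)|}{|x-y|^\eta}$$

is finite, and put $Tf=D_\gamma f(x_0)$. For fixed $L,V>0$, let $\mathcal P_n$ consist of all distributions satisfying (1) with $\|m\|\le L$ and the given marginals $\mu_{i,n}$. Set

$$R_n^2=\inf_{\widehat\kappa_n}\sup_{P\in\mathcal P_n}\mathbb E_P(\widehat\kappa_n-Tm)^2 .$$

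The letters $c,C$ denote positive constants which may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$ for all large $n$, or for all small $t$, as appropriate. Lebesgue measure on $\mathbb R^p$ is denoted by $\lambda_p$.

A set is *semianalytic* if near every point of the ambient space it is a finite union of sets given by finitely many analytic equations and inequalities. A *bounded subanalytic* set is a linear projection of a bounded semianalytic set [3]. Every bounded semialgebraic set is of this kind.

Let $\Omega\subset(0,1)\times\mathbb R^p$, and let $\Phi:\Omega\to\mathbb R^d$ have a bounded subanalytic graph. With $\Omega_t=\{u:(t,u)\in\Omega\}$, we call

$$\nu_t(A)=\lambda_p\{u\in\Omega_t:\Phi(t,u)\in A\},\qquad 0<t<1, \tag{4}$$

a *subanalytic family of measures*.

**Definition 1.** The design is *subanalytic at $x_0$* if there are a family (4), a neighborhood $U_{x_0}$ and a constant $C$ such that

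$$\frac1C\le\frac{\|f\|^2+n\int f^2\,\mathrm d\overline\mu_n}{\|f\|^2+n\int f^2\,\mathrm d\nu_{1/n}}\le C \tag{5}$$

for all large $n$ and all nonzero $f\in\mathbf C^{s,\eta}$ supported in $U_{x_0}$. We allow $n$ to run through a subsequence.

**Example 2.** Condition (5) holds if $c\nu_{1/n}\le\overline\mu_n\le C\nu_{1/n}$ on $U_{x_0}$.

The families (4) include the distribution of every polynomial or analytic function of a uniform vector on a closed cube. They include bounded subanalytic densities on bounded sets, since $\Omega_t$ may be the region under the graph of the density. They are closed under products, convolutions and finite sums.

They are also closed under multiplication by $t^a$ and dilation by $t^a$, for rational $a\ge0$. Thus the sample may pool several sources whose sizes are rational powers of $n$, each lying on a singular variety or in a neighborhood of one of width $n^{-a}$. Translating the family covers estimation at a point which moves subanalytically with $1/n$.

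**Example 3.** Let $\Phi$ be analytic near $[0,1]^p$ and let $n=l^p$. Take the nonrandom covariables $\Phi(u_i)$, where the $u_i$ are the midpoints of the $n$ subcubes of side $1/l$. If $s+\eta\ge p/2$, then (5) holds with $\nu_t$ equal to the image of the uniform distribution.

To see this, group the subcubes into blocks with between $s+1$ and $2s+1$ subcubes along each side. On a block, $f\circ\Phi$ differs from a polynomial of degree $s$ by at most $C\|f\|l^{-s-\eta}\le C\|f\|n^{-1/2}$. For such polynomials, the discrete and continuous mean squares on a block are comparable. Summing over the blocks gives (5).

For a finite measure $\nu$ put

$$I(\nu,t)=\inf\Big\{\|f\|^2+\frac1t\int f^2\,\mathrm d\nu:\ Tf=1\Big\},\qquad I_n=I(\overline\mu_n,1/n). \tag{6}$$

The next two propositions hold for every design. They are versions of the known results in [5] and [13].

**Proposition 4.** There is a function $w_n$, depending on $\overline\mu_n$, such that $\widehat m_{n,\gamma}=\frac1n\sum_iw_n(X_i)Y_i$ satisfies

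$$\sup_{P\in\mathcal P_n}\mathbb E_P(\widehat m_{n,\gamma}-Tm)^2\le(V+L^2)/I_n.$$

*Proof.* By (6), $(Tf)^2\le I_n^{-1}(\|f\|^2+n\int f^2\mathrm d\overline\mu_n)$. The Hahn–Banach theorem in $\mathbf C^{s,\eta}\oplus L^2(\overline\mu_n)$ gives a linear functional $T'$ and a function $w_n$ with

$$Tf=T'f+\int fw_n\,\mathrm d\overline\mu_n,\qquad \|T'\|^2+\frac1n\int w_n^2\,\mathrm d\overline\mu_n\le\frac1{I_n}.$$

The bias of the estimator is $-T'm$. Its variance is at most $n^{-1}(V+L^2)\int w_n^2\mathrm d\overline\mu_n$. □

## 3. OPTIMAL CONVERGENCE RATE

**Proposition 5.** Every estimator $\widehat\kappa_n$ satisfies

$$\sup_{P\in\mathcal P_n}P\Big(|\widehat\kappa_n-Tm|\ge\frac{L}{4\sqrt{I_n}}\Big)\ge\frac14e^{-L^2/(4V)}.$$

*Proof.* Choose $f$ for which the expression in (6) is at most $4I_n$. Compare $m_0=0$ and $m_1=Lf/(2\sqrt{I_n})$ under normal errors of variance $V$. By Jensen's inequality, the Hellinger integral of the two distributions is at least

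$$\exp\Big\{-\frac n{8V}\int m_1^2\,\mathrm d\overline\mu_n\Big\}\ge e^{-L^2/(8V)}.$$

By [13, Lemma 6], under one of them an error of at least $|Tm_1|/2$ has probability at least one quarter of the squared Hellinger integral. □

Hence $\sqrt{I_n}$ is the optimal order in the sense of [13, Definition 5], and

$$R_n\asymp I_n^{-1/2}\asymp\sup\Big\{Tf:\ \|f\|\le1,\ n\int f^2\,\mathrm d\overline\mu_n\le1\Big\}. \tag{7}$$

To evaluate this quantity we replace functions by sets.

**Definition 6.** A *cover* of $\Gamma\subset(\mathbb R^q)^k$ is a system of Borel sets $U_1,\dots,U_k\subset\mathbb R^q$ such that each $(v_1,\dots,v_k)\in\Gamma$ has $v_j\in U_j$ for at least one $j$. We denote by $\tau(\Gamma)$ the infimum of $\sum_j\lambda_q(U_j)$ over all covers.

Let $G$ be a bounded subanalytic set of points $(t,v,g,h)$. Here $t\in(0,1)$, $v\in(\mathbb R^q)^k$, and $g=(g_e)$, $h=(h_e)$ are nonnegative vectors with the same finite index set. For $\Lambda>0$ put

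$$\Gamma_t^\Lambda=\{v:\ (t,v,g,h)\in G\text{ for some }g,h\text{ with }g_e^\eta\le\Lambda h_e\text{ for all }e\}. \tag{8}$$

The auxiliary coordinates $g,h$ keep the possibly irrational number $\eta$ out of $G$.

We attach such a set $G$ to the family (4). Let $q=p+1$ and $k=k_0+1$, where $k_0=k_0(d,s)$ is given by Lemma 12 below. Consider

$$v_j=(u_j,z_j)\in\Omega_t\times(0,1)\quad(j<k),\qquad v_k=(u_k,z_k)\in(0,1)^p\times(0,1).$$

Put $x_j=\Phi(t,u_j)$ for $j<k$, and $x_k=x_0$. Let $g_{ij}=|x_i-x_j|$ and $h_{ij}\in[0,1]$. The point $(t,v,g,h)$ belongs to $G$ if there are **no** polynomials $P_1,\dots,P_k$ of degree at most $s$ satisfying

$$\begin{gathered}D_\gamma P_k(x_0)=t,\qquad P_j(x_j)^2\le tz_j\quad(j<k),\\ |D_\alpha P_i(x_i)|\le\sqrt{z_k},\qquad |D_\alpha(P_i-P_j)(x_i)|\le\sqrt{z_k}\,g_{ij}^{\,s-|\alpha|}h_{ij}\quad(i,j\le k,\ |\alpha|\le s),\end{gathered} \tag{9}$$

where $0^0=1$. This set is bounded and subanalytic, and it does not depend on $\eta$.

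**Proposition 7.** For this set $G$ and every fixed $\Lambda>0$,

$$t^2I(\nu_t,t)\asymp\tau(\Gamma_t^\Lambda)+t^2 .$$

**Theorem 8.** Let $G$ be any bounded subanalytic set as in (8). There are constants $\Lambda,C\ge1$ and a function $\Psi$ such that

$$C^{-1}\tau(\Gamma_t^{1/\Lambda})\le\Psi(t)\le C\tau(\Gamma_t^\Lambda)$$

for all small $t$. Either $\Psi=0$, in which case we put $\kappa_0=\infty$, or

$$\Psi(t)=t^{\kappa_0}\prod_{i=1}^J\big(\log_i\tfrac1t\big)^{\kappa_i},\qquad\kappa_i\in\mathbb Q(\eta),\quad\kappa_i\ge0. \tag{10}$$

The interval $(0,1]$ splits into finitely many intervals and points, on each of which $\kappa_0$ is infinite or a rational function of $\eta$ with rational coefficients.

Both statements are proved in Section 5. Together they give the main result.

**Theorem 9.** Let the design be subanalytic at $x_0$. Then there are an integer $J\ge0$ and nonnegative numbers $r_0,\dots,r_J\in\mathbb Q(\eta)$, with $r_0\le1/2$, such that

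$$R_n\asymp n^{-r_0}\prod_{i=1}^J(\log_in)^{-r_i}.$$

The reciprocal of this sequence is the optimal order for estimating $D_\gamma m(x_0)$ in the classes $\mathcal P_n$, and $\widehat m_{n,\gamma}$ attains it. For fixed $(\nu_t)$, $x_0$, $s$ and $\gamma$, the exponent $r_0$ is a piecewise rational function of $\eta$, with rational coefficients and finitely many pieces.

If all exponents vanish, no uniformly consistent estimator exists.

*Proof.* Multiply the functions in (6) by a fixed smooth cutoff which is supported in $U_{x_0}$ and equals one near $x_0$. This preserves $Tf$ and increases the expression in (6) by at most a constant factor. Hence (5) gives $I_n\asymp I(\nu_{1/n},1/n)$.

Theorem 8 and Proposition 7, the latter applied with $\Lambda$ and with $1/\Lambda$, yield

$$I_n\asymp1+n^2\Psi(1/n).$$

If $\kappa_0>2$, take all $r_i=0$. Otherwise take $r_0=1-\kappa_0/2$ and $r_i=\kappa_i/2$ for $i\ge1$. Inserting a fixed function in (6) shows that $I_n\le Cn$, so $r_0\le1/2$. Propositions 4 and 5 complete the proof. □

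**Theorem 10.** Let $J\ge0$, $d=2J+1$, $s=J$, $\eta=1$ and $x_0=0$. There are a multi-index $\gamma$ with $|\gamma|=J$, a rational number $r>0$ and a distribution $\mu$ such that, for i.i.d. covariables with distribution $\mu$,

$$R_n\asymp(n\log_{J+1}n)^{-r}.$$

The distribution $\mu$ is a finite mixture of images of the uniform distribution on a cube, under maps whose coordinates are monomials or zero.

The proof is given in Section 5.

## 4. DISCUSSION

The proof of Theorem 8 expresses $\kappa_0$, and hence $r_0$, through finitely many linear programs; see (19). One might expect the answer always to be Stone's formula, with $d$ and $|\gamma|$ replaced by effective values depending on the design. The following example shows that this is false.

**Example 11.** Let the covariables be i.i.d. copies of $(U_1,U_2,U_1^{3/2})$, where $U_1,U_2$ are independent and uniform on $[0,1]$. Take $s=1$, $1/2<\eta\le1$ and $Tm=\partial_3m(0)$. Then

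$$R_n\asymp n^{-r},\qquad r=\frac{\eta(2\eta-1)}{4\eta^2+8\eta-1}. \tag{11}$$

Here and in the proof of Theorem 10 we use two smooth functions with values in $[0,1]$. The function $\chi$ is supported in the unit ball and equals one near $0$. The function $\varphi$ vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$.

For small $\epsilon>0$ put $h=\epsilon^{1/\eta}$, $l=\epsilon^{1/(\eta-1/2)}$ and

$$f(x)=\epsilon\chi(x/h)\big(x_3-|x_1|^{3/2}\varphi(x_1/l)\big).$$

The derivative of $|x_1|^{3/2}\varphi(x_1/l)$ has $\eta$-Hölder constant at most $Cl^{1/2-\eta}=C/\epsilon$. Thus $\|f\|\le C$, $Tf=\epsilon$ and $\int f^2\mathrm d\overline\mu_n\le C\epsilon^2l^4h$.

Conversely, suppose $\|f\|\le1$ and $Tf=\epsilon$. For $0\le x_2\le ch$, Taylor expansion at $(0,x_2,0)$ gives

$$f(x_1,x_2,x_1^{3/2})=A_0+A_1x_1+A_2x_1^{3/2}+O(x_1^{1+\eta}),\qquad A_2\ge\epsilon/2.$$

In $L^2[0,\delta l]$, the distance of $x_1^{3/2}$ from the affine functions is a constant times $(\delta l)^2$. The remainder has norm at most $C\delta^{\eta-1/2}\epsilon(\delta l)^2$. A small fixed $\delta$ therefore gives $\int f^2\mathrm d\overline\mu_n\ge c\epsilon^2l^4h$. Now (11) follows from (7).

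For $\eta=1$ the optimal rate is $n^{-1/11}$, and the local linear estimator of [13] does not reach it. Take normal errors, a continuous compactly supported kernel $K\ge0$ with $K(0)>0$, and bandwidths with $h_n\to0$ and $nh_n^2\to\infty$. In the variables $u=(x_1,x_2)/h_n$, the estimator is $h_n^{-3/2}$ times the last coefficient of a weighted fit on $1,u_1,u_2,u_1^{3/2}$. The normalized Gram matrix has a regular limit, so the conditional variance has order $1/(nh_n^5)$.

Now let $m(x)=ch_n^2m_*(u)$, where $m_*$ is smooth and compactly supported and has a nonzero last coefficient in the limiting fit. The conditional bias has order $h_n^{1/2}$. The error is thus at least of order $n^{-1/12}$.

Some restriction on the design is needed in Theorem 9. For $d=1$, $s=0$ and $x_0=0$, an i.i.d. design $\mu$ with $0$ in its support has $R_n\asymp h_n^\eta$, where $h_n=\inf\{h:nh^{2\eta}\mu([-h,h])\ge1\}$. If $\mu([-h,h])$ oscillates between $h$ and $h^2$, then $\log R_n/\log n$ has no limit.

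Three limitations should be noted. The weights of $\widehat m_{n,\gamma}$ use $\overline\mu_n$, and nothing is claimed about an unknown design. Our class bounds the whole Hölder norm, whereas [13] bounds only the highest seminorm. Finally, the constants depend on the design and on $x_0$.

## 5. PROOFS

We use two extension theorems. They are stated in this form in Shvartsman [15, Theorems 1.4 and 1.5].

**(W)** (Whitney, Glaeser.) Let $P_x$, for $x$ in a finite set, be polynomials of degree at most $s$. Suppose that $|D_\alpha P_x(x)|\le A$ and $|D_\alpha(P_x-P_y)(x)|\le A|x-y|^{s+\eta-|\alpha|}$ for $|\alpha|\le s$. Then the $P_x$ are the Taylor polynomials of a function $f$ with $\|f\|\le CA$.

**(F)** (Fefferman [9].) There are $k^\#$ and $C$, depending only on $d$ and $s$, with the following property. For each $x$ in a set $E\subset\mathbb R^d$, let $P_x$ be a polynomial of degree at most $s$. Let $\sigma(x)$ be either $\{0\}$ or a set of such polynomials of the form $\{Q:|Q(x)|\le\rho(x)\}$. Suppose that for every $S\subset E$ with at most $k^\#$ points, some $f$ with $\|f\|\le A$ has its Taylor polynomial in $P_x+\sigma(x)$ at each $x\in S$. Then some $f$ with $\|f\|\le CA$ has its Taylor polynomial in $P_x+C\sigma(x)$ at each $x\in E$.

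Statement (F) is a special case of Fefferman's theorem, because these sets $\sigma(x)$ are Whitney convex with constant one.

**Lemma 12.** There are $k_0$ and $C$, depending only on $d$ and $s$, with the following property. Let $E\subset\mathbb R^d$ and $\rho:E\to[0,\infty)$. Suppose that for every $S\subset E$ with at most $k_0$ points there is an $f$ with

$$\|f\|\le A,\qquad Tf=t,\qquad |f|\le\rho\ \text{ on }S. \tag{12}$$

Then there is an $f$ with $\|f\|\le CA$, $Tf=t$ and $|f|\le C\rho$ on $E$.

*Proof.* Let $d_s$ be the dimension of the space of polynomials of degree at most $s$, and put $k_0=(d_s+1)k^\#$. For $|S|\le k^\#$, consider the Taylor polynomials at $x_0$ of the functions satisfying (12). They form a convex set, which is compact by the Arzelà–Ascoli theorem. Any $d_s+1$ of these sets intersect, so by Helly's theorem they all contain some polynomial $P$.

We have $TP=t$, and $|P(x_0)|\le\rho(x_0)$ if $x_0\in E$. Apply (F) to $E\cup\{x_0\}$. At $x_0$ take $P_{x_0}=P$ and $\sigma(x_0)=\{0\}$. Elsewhere take $P_x=0$ and $\sigma(x)=\{Q:|Q(x)|\le\rho(x)\}$. □

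**Proof of Proposition 7.** Put

$$F(t)=t^2I(\nu_t,t)=\inf\Big\{\|f\|^2+\frac1t\int f^2\,\mathrm d\nu_t:\ Tf=t\Big\}.$$

Fix $f_0$ with $Tf_0=1$. The inequality $\|f\|\ge|Tf|$ and the choice $f=tf_0$ show that $t^2\le F(t)\le Ct$.

Let $Tf=t$ and $g_{ij}^\eta\le\Lambda h_{ij}$. The Taylor polynomials of $f$ solve (9) as soon as $z_k\ge C\|f\|^2$ and $tz_j\ge f(x_j)^2$ for $j<k$. Hence the sets

$$U_k=(0,1)^p\times(0,C\|f\|^2),\qquad U_j=\{(u,z):u\in\Omega_t,\ 0<tz<f(\Phi(t,u))^2\}\quad(j<k)$$

cover $\Gamma_t^\Lambda$. Thus $\overline\tau:=\tau(\Gamma_t^\Lambda)+t^2$ satisfies $\overline\tau\le CF(t)\le Ct$.

For the converse, let $t$ be so small that $\overline\tau<1$, and take a cover of total measure less than $\overline\tau$. There is a point $v_k\in(0,1)^{p+1}\setminus U_k$ with $z_k<\overline\tau$. Put $U=\bigcup_{j<k}U_j$ and

$$z(x)=\inf\{z\in(0,1):\ (u,z)\notin U\text{ for some }u\in\Omega_t\text{ with }\Phi(t,u)=x\},$$

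with $\inf\emptyset=\infty$. Let $B_0$ be the ball of diameter $\Lambda^{1/\eta}$ centered at $x_0$, and let $E=\{x\in B_0:z(x)<\infty\}$.

Given $x_1,\dots,x_{k-1}\in E$, choose $v_j=(u_j,z_j)\notin U$ with $\Phi(t,u_j)=x_j$ and with $z_j$ arbitrarily close to $z(x_j)$. Then $v\notin\Gamma_t^\Lambda$, so (9) is solvable with $h_{ij}=g_{ij}^\eta/\Lambda\le1$. By compactness it remains solvable with $z_j=z(x_j)$. Coinciding points receive the same polynomial.

By (W), the hypothesis of Lemma 12 holds with $A=C\sqrt{\overline\tau}$ and $\rho(x)^2=tz(x)$; for $S=\emptyset$ use $tf_0$. We obtain a function $f$ with

$$Tf=t,\qquad\|f\|^2\le C\overline\tau,\qquad f(x)^2\le Ctz(x)\quad(x\in E).$$

Suppose $x=\Phi(t,u)\in B_0$, and let $U_u=\{z\in(0,1):(u,z)\in U\}$. If $x\in E$, then $(0,z(x))\subset U_u$. If $x\notin E$, then $U_u=(0,1)$ and $f(x)^2\le C\overline\tau\le Ct$. In both cases $f(x)^2\le Ct\lambda_1(U_u)$.

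Integration over $u$ gives $\int_{B_0}f^2\mathrm d\nu_t\le Ct\overline\tau$. Multiplying $f$ by a fixed cutoff supported in $B_0$, we get $F(t)\le C\overline\tau$. □

From now on, *definable* means definable with real parameters in the field of real numbers with restricted analytic functions and the exponential function. This structure is o-minimal [6]. We use the following standard consequences [7].

- Definable choice and $C^1$ cell decomposition hold, also in families.
- The number of isolated points of a set is bounded within a definable family.
- A definable subset of $\mathbb R$ which is unbounded above contains a half-line.
- A definable function of one variable has a limit in $[-\infty,\infty]$ at infinity.

Let $Z$ be a linear subspace of $\mathbb R^M$ with closed unit ball $B$. For an alternating $q$-form $\omega$ on $Z$ and a nonempty closed convex subset $K$ of a translate of $Z$, put

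$$\|\omega\|_K=\sup\{|\omega(\xi_1,\dots,\xi_q)|:\ \xi_i\in K-K+B\}.$$

The next estimates are of a kind familiar from tame integral geometry; see Yomdin and Comte [19].

**Lemma 13.** Let the sets and maps below, other than $K$, $U$ and $\omega$, range over fixed definable families. The constants depend only on these families.

(a) If $\psi$ is a $C^1$ map into $\mathbb R^q$ defined near $S$, then $\lambda_q(\psi(S))=\int_\Sigma|\psi^*\mathrm dv|$. Here $\mathrm dv$ is the volume form, and $\Sigma\subset S$ is a finite union of $q$-dimensional $C^1$ cells ranging over definable families.

(b) If such a set $\Sigma$ and the set $K$ lie in the same translate of $Z$, then $\int_{\Sigma\cap K}|\omega|\le C\|\omega\|_K$.

(c) If $\psi:[0,1]^q\to\mathbb R^q$ is $C^1$ and $U$ is a Borel set, then $\int_{\psi^{-1}(U)}|\det\psi'|\le C\lambda_q(U)$.

*Proof.* (a) Definable choice gives a subset of $S$ which $\psi$ maps bijectively onto $\psi(S)$. Its dimension is at most $q$. Decompose it into cells and discard those of lower dimension, whose images are null sets.

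(c) Regular points of $\psi$ are isolated in their fibers, so each fiber contains boundedly many of them. The area formula gives the claim.

(b) By monotone convergence we may assume that $K$ is compact. Choose a basis $(e_i)$ of $Z$ in $K-K+B$ with maximal absolute determinant. By Cramer's rule, the corresponding coordinates $x_i$ are bounded by one on $K-K$. Write $\omega=\sum_{|I|=q}\omega(e_I)\,\mathrm dx_I$, so that $|\omega(e_I)|\le\|\omega\|_K$. The projection $x_I$ maps $K$ into a cube of side one. The argument for (c), applied to each cell, gives $\int_{\Sigma\cap K}|\mathrm dx_I|\le C$. The constant does not depend on the basis, because all linear projections form one definable family. □

**Proof of Theorem 8.**

*Step 1: Charts.* A *chart* is an analytic map $\phi$, defined near $0\in\mathbb R^M$ for some $M\ge0$, with the following properties.

- We have $\phi(y)\in G$ for all small $y$ with positive coordinates.
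- Each of $g_e\circ\phi$ and $h_e\circ\phi$ is zero, or a monomial times a positive analytic function.
- The function $t\circ\phi$ is positive at $0$, or equals a monomial $y^b$ with $b\ne0$.

Suppose a radius $\delta(\phi)>0$ is assigned to every chart. We claim that finitely many of the sets $\phi((0,\delta(\phi)]^M)$ cover $G$.

By Hironaka's rectilinearization theorem [3, Theorem 0.2], $G$ is a finite union of sets $\Theta(O\cap K)$. Here $\Theta$ is analytic on an analytic manifold of some dimension $M$, the set $K$ is compact, $O$ is given by finitely many analytic inequalities $f_i>0$, and $\Theta(O)\subset G$. We cover such sets by induction on $M$, the case $M=0$ being trivial.

By [3, Theorem 4.4], we may pass to finitely many compact sets in new $M$-dimensional manifolds on which $f_i,t,g_e,h_e$ are locally, in common coordinates, zero or monomials times nonvanishing functions. If the monomial of $t$ is not constant, absorb the modulus of its nonvanishing factor into one coordinate.

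Near a point of $K$, every open orthant is now contained in $O$ or disjoint from it. After reflections, the orthants contained in $O$ give charts. Take a closed cube around the point which is smaller than all their radii. The part of the cube outside the open orthants lies in coordinate hyperplanes, and the induction hypothesis applies to it. Finitely many such cubes cover $K$. This proves the claim.

If $t\circ\phi$ is positive at $0$, choose the radius so that $t$ stays away from zero. These charts play no role for small $t$. The radii of the other charts are chosen in the next step.

*Step 2: Jacobians.* Fix a chart with $t=y^b$. Let $Z=b^\perp$, with unit ball $B$. Substitute $y_i=e^{-w_i}$ and put $\psi_j(w)=v_j(\phi(e^{-w}))$. For $\xi=(\xi_1,\dots,\xi_q)\in Z^q$, Taylor expansion in $y$ gives

$$\Delta_j(w,\xi):=\det\big(\psi_j'(w)\xi_1,\dots,\psi_j'(w)\xi_q\big)=\sum_{\alpha\in\mathbb N^M}e^{-\langle\alpha,w\rangle}\omega_{j,\alpha}(\xi).$$

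The $\omega_{j,\alpha}$ are constant alternating forms on $Z$, of norm at most $C^{|\alpha|+1}$. Since $\partial/\partial w_i=-y_i\,\partial/\partial y_i$,

$$\omega_{j,\alpha}\text{ depends only on those coordinates }i\text{ of its arguments for which }\alpha_i>0. \tag{13}$$

By Hilbert's basis theorem, the $\mathbb R[y]$-module generated by the elements $y^\alpha\omega_{j,\alpha}$ is generated by finitely many nonzero ones, say those with $\alpha\in A_j$. Every $\omega_{j,\alpha}$ is therefore a real linear combination of the $\omega_{j,\alpha'}$ with $\alpha'\in A_j$ and $\alpha'\le\alpha$ coordinatewise. Only finitely many spanning sets occur, so the coefficients can be bounded by $C^{|\alpha|+1}$.

For each $\alpha'$, the sum of $C^{|\alpha|+1}y^{\alpha-\alpha'}$ over $\alpha\ge\alpha'$, $\alpha\ne\alpha'$, tends to zero as $y\to0$. Hence for small $y$ and all $\xi\in Z^q$,

$$\sum_{\alpha\notin A_j}e^{-\langle\alpha,w\rangle}|\omega_{j,\alpha}(\xi)|\le\frac14\max_{\alpha\in A_j}e^{-\langle\alpha,w\rangle}|\omega_{j,\alpha}(\xi)|. \tag{14}$$

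If $A_j$ is empty, then $\Delta_j=0$.

Let $\zeta$ be uniform on $B$. If $\alpha-\alpha'$ is not a multiple of $b$, then $\langle\alpha-\alpha',\zeta\rangle$ has a bounded density. We can thus fix $D\ge1$, depending only on $b$ and the sets $A_j$, such that

$$\sum_j\ \sum_{\substack{\alpha,\alpha'\in A_j\\ \alpha-\alpha'\notin\mathbb Rb}}\ \sup_{u\in\mathbb R}P\big(|D\langle\alpha-\alpha',\zeta\rangle-u|\le\log(4|A_j|)\big)\le\frac12. \tag{15}$$

Choose $\delta=\delta(\phi)$ so small that the expansions and the properties of a chart hold on a neighborhood of $[0,e^{D+2}\delta]^M$, and that (14) holds for the positive $y$ in this cube. Then replace $\phi(y)$ by $\phi(\delta y)$. This rescales the forms but does not change the sets $A_j$.

For small $t$, the set $G$ is now covered by finitely many charts restricted to $w\ge0$. The maps $\psi_j$ are definable, and (14) holds, on the larger region where all $w_i>-D-2$. A given value of $t$ corresponds to the hyperplane

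$$\langle b,w\rangle=N,\qquad N=\log(1/t)+|b|\log\delta .$$

Discard a chart if $h_e\equiv0$ and $g_e\not\equiv0$ for some $e$, since it contributes nothing to (8). For each $e$ with $g_e\not\equiv0$, write $g_e\asymp y^{\beta_e}$ and $h_e\asymp y^{\beta'_e}$. Put

$$\Pi_N=\{w\ge0:\ \langle b,w\rangle=N,\ \eta\langle\beta_e,w\rangle\ge\langle\beta_e',w\rangle\text{ for all these }e\}=N\Pi_1,$$

and $\psi=(\psi_1,\dots,\psi_k)$. For a sufficiently large fixed $\Lambda$ and all small $t$,

$$\Gamma_t^{1/\Lambda}\subset\bigcup_{\text{charts}}\psi(\Pi_N),\qquad\bigcup_{\text{charts}}\psi\big(\Pi_N+(D+1)B\big)\subset\Gamma_t^\Lambda. \tag{16}$$

Discard the charts with $\Pi_1=\emptyset$. If some $A_j$ is empty, then $\psi_j(\Pi_N)$ is a null set by Lemma 13(a). Such a chart can be covered at no cost and is discarded as well. If no chart remains, take $\Psi=0$.

*Step 3: Balancing the $k$ costs.* Fix a chart and a *selection* $\sigma=(\alpha_1,\dots,\alpha_k)\in A_1\times\dots\times A_k$. Write $\ell_j(w)=\langle\alpha_j,w\rangle$ and $\omega_j=\omega_{j,\alpha_j}$. For $a\in\mathbb R^k$ put

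$$K(a)=\{w\in\Pi_N:\ \ell_j(w)\le a_j\text{ for all }j\}.$$

If $K(a)\ne\emptyset$, then $c\le\|\omega_j\|_{K(a)}\le C(1+a_j)^q$ by (13). By Hoffman's theorem [11], two nonempty sets $K(a)$ and $K(a')$ have Hausdorff distance at most $C|a-a'|$, with $C$ independent of $N$. Consequently

$$\|\omega_j\|_{K(a')}\le(1+C|a-a'|)^q\,\|\omega_j\|_{K(a)}. \tag{17}$$

For $x\in\mathbb R^k$ set

$$\vartheta(x)=\min_{w\in\Pi_N}\max_j(\ell_j(w)-x_j),\qquad a(x)=x+\vartheta(x)\mathbf 1,$$

where $\mathbf 1=(1,\dots,1)$. The set $K(a(x))$ is nonempty. By (17), the map $x\mapsto(\log\|\omega_j\|_{K(a(x))})_j$ is continuous. On $[-N,N]^k$ we have $a(x)=O(N)$, so the values of the map are $O(\log N)$. For large $N$, Brouwer's theorem gives a fixed point in this cube.

Choose the fixed point definably in $N$. We obtain definable functions $a=a(N)=O(N)$ and $\vartheta=\vartheta(N)$ such that

$$\min_{w\in\Pi_N}\max_j(\ell_j(w)-a_j)=0,\qquad e^{-a_j}\|\omega_j\|_{K(a)}=e^{-\vartheta}\quad\text{for all }j. \tag{18}$$

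Put $\Psi_\sigma=e^{-\vartheta}$.

*Step 4: The form of $\Psi_\sigma$.* By Fourier–Motzkin elimination, for $N>0$ the condition $K(a)\neq\emptyset$ is equivalent to finitely many inequalities $\sum_{j=1}^k\theta_ja_j\ge\theta_0N$. Their coefficients lie in $\mathbb Q(\eta)$, and $\theta_1,\dots,\theta_k$ are nonnegative with sum one. By the first part of (18), one of them is an equality at $a(N)$. By definability, the same one serves for all large $N$. The second part of (18) then gives

$$\vartheta=\theta_0N-\sum_{j=1}^k\theta_j\log\|\omega_j\|_{K(a)},\qquad\theta_0=\min_{w\in\Pi_1}\max_j\langle\alpha_j,w\rangle\ge0. \tag{19}$$

The formula for $\theta_0$ follows because the fixed point is $O(\log N)$.

The polyhedron $K(a)$ is the sum of its recession cone and the convex hull $K_0$ of its vertices. A recession direction is nonnegative and has $\ell_j\le0$, so it vanishes in the coordinates where $\alpha_j$ is positive. By (13), $\|\omega_j\|_{K(a)}=\|\omega_j\|_{K_0}$.

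The matrix of the constraints is fixed. Hence each vertex is one of finitely many linear functions of $(N,a)$. Each bounded edge has one of finitely many unit directions $u$, and its length $l$ is one of finitely many linear forms in $(N,a)$. Add to this list an orthonormal basis of $Z$, with lengths zero. Any two vertices are joined by a path of boundedly many bounded edges, so multilinearity gives

$$\|\omega_j\|_{K(a)}\asymp\max\prod_{i=1}^q(1+l_i).$$

The maximum is over the $q$-tuples from the list with $\omega_j(u_1,\dots,u_q)\ne0$.

By definability, the same linear forms serve for all large $N$, and each of them is bounded or tends to infinity along $(N,a(N))$. Let $\mathcal L$ be the finite set of those, over all $j$, which tend to infinity. Each $\|\omega_j\|_{K(a)}$ is comparable to a possibly empty product of members of $\mathcal L$. By (18) and (19), every $l\in\mathcal L$ is therefore, up to $O(1)$, a fixed linear combination of $N$ and the functions $\log l'$ with $l'\in\mathcal L$.

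Call $l\in\mathcal L$ *good* if $l\asymp\log_iN$ for some $i\ge0$, where $\log_0N=N$. Suppose some member is not good. Ratios of members have limits, so we can choose such an $l$ of maximal growth. If $l'$ is good, then $\log l'=\log_{i+1}N+O(1)$ for some $i$. Otherwise $l'=O(l)$, and so $\log l'=o(l)$. Thus

$$l=\sum_ic_i\log_iN+o(l)$$

with a finite sum and real coefficients $c_i$. The sum cannot vanish identically, and its leading term shows that $l$ is good. This is a contradiction.

Hence each $\|\omega_j\|_{K(a)}$ is comparable to a product of nonnegative integer powers of the functions $\log_iN$. Since $N=\log(1/t)+O(1)$, (19) shows that $\Psi_\sigma$ is comparable to a function of the form (10), with $\kappa_0=\theta_0$.

Let $\Psi$ be the eventually largest of these functions over all charts and selections. Its exponent $\kappa_0$ is the smallest of the values $\theta_0$ in (19). The charts and the sets $A_j$ do not depend on $\eta$, and the linear programs in (19) have coefficients in $\mathbb Z+\mathbb Z\eta$. By Cramer's rule, their basic solutions are rational functions of $\eta$ with rational coefficients. Feasibility and optimality are decided by the signs of finitely many polynomials in $\eta$. This proves the last assertion of the theorem.

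*Step 5: The upper bound.* For a selection $\sigma$ with its vector $a$, let

$$\Pi_j^\sigma=\{w\in\Pi_N:\ \ell_j(w)-a_j=\max_i(\ell_i(w)-a_i)\}.$$

These $k$ sets cover $\Pi_N$, and the maximum is nonnegative by (18). Consider the part of $\Pi_j^\sigma$ where it lies in $[i,i+1)$. This part is contained in $K(a+(i+1)\mathbf 1)$, and $e^{-\ell_j}\le e^{-a_j-i}$ on it. Lemma 13(b), (17) and (18) give, for $\Sigma\subset\Pi_N$ as in that lemma,

$$\int_{\Sigma\cap\Pi_j^\sigma}e^{-\ell_j}|\omega_j|\le C\sum_{i\ge0}e^{-a_j-i}(2+i)^q\|\omega_j\|_{K(a)}\le C\Psi_\sigma. \tag{20}$$

To control all terms of the Jacobian at once, put

$$S_j=\bigcap_{\alpha\in A_j}\ \bigcup_{\sigma:\,\alpha_j=\alpha}\Pi_j^\sigma .$$

The sets $S_j$ cover $\Pi_N$. Indeed, suppose $w$ lies in none of them. For each $j$, choose $\alpha_j\in A_j$ whose union above misses $w$. For the selection $\sigma=(\alpha_1,\dots,\alpha_k)$, the point $w$ then lies in no $\Pi_j^\sigma$, which is impossible.

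Hence the sets $\psi_j(S_j)$ form a cover of $\psi(\Pi_N)$. Take $\Sigma\subset S_j$ from Lemma 13(a). By (14) and (20),

$$\lambda_q(\psi_j(S_j))\le2\sum_{\alpha\in A_j}\int_\Sigma e^{-\langle\alpha,w\rangle}|\omega_{j,\alpha}|\le C\sum_\sigma\Psi_\sigma .$$

Taking unions over the charts and using (16), we get $\tau(\Gamma_t^{1/\Lambda})\le C\Psi(t)$.

*Step 6: The lower bound.* Fix a chart and a selection $\sigma$. With $K_0$ from Step 4, put $Q=K_0+B$. This convex set has diameter $O(N)$. For each $j$ there is a tuple $\xi^j\in(Q-Q)^q$ such that

$$|\omega_j(\xi^j)|\ge c\|\omega_j\|_{K(a)},\qquad c\le|\omega_{j,\alpha}(\xi^j)|\le CN^q\quad(\alpha\in A_j). \tag{21}$$

To see this, choose for each $\alpha\in A_j$ a maximizer of $|\omega_{j,\alpha}|$ on $(Q-Q)^q$. Parametrize the convex hull of these maximizers by a standard simplex. Divided by their maxima, the forms become polynomials of degree at most $q$ with supremum norm one on the simplex. A product of $|A_j|$ such polynomials is nonzero, so by compactness its supremum norm is at least some $c>0$ depending only on $q$ and $|A_j|$. At a point where this norm is attained, every factor has modulus at least $c$. This gives (21).

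Write $\xi_i^j=w'_{ji}-w''_{ji}$ with $w'_{ji},w''_{ji}\in Q$. Let the $z_{ji}$ be uniform on $[0,1]$ and $\zeta$ uniform on $B$, all independent. Define

$$W=\frac1{kq}\sum_{j,i}\big(z_{ji}w'_{ji}+(1-z_{ji})w''_{ji}\big)+D\zeta .$$

Then $W\in K(a)+(D+1)B$. Thus $\ell_j(W)\le a_j+C$, and $\psi(W)\in\Gamma_t^\Lambda$ by (16).

Let $\mathcal E$ be the event that, for every $j$, any two of the terms

$$e^{-\langle\alpha,W\rangle}|\omega_{j,\alpha}(\xi^j)|,\qquad\alpha\in A_j,$$

differ by a factor greater than $4|A_j|$. If $\alpha-\alpha'$ is a nonzero multiple of $b$, this holds for large $N$, by (21) and $|\langle\alpha-\alpha',W\rangle|\ge cN$. For the other pairs, apply (15) conditionally on the $z_{ji}$. We obtain $P(\mathcal E)\ge1/2$.

On $\mathcal E$, the terms other than the largest sum to at most one quarter of it. By (14), the same is true of the terms outside $A_j$. Therefore, for every $j$,

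$$|\Delta_j(W,\xi^j)|\ge\tfrac12e^{-\ell_j(W)}|\omega_j(\xi^j)|\ge c\Psi_\sigma\qquad\text{on }\mathcal E. \tag{22}$$

Now let $U_1,\dots,U_k$ be any cover of $\Gamma_t^\Lambda$. For some $j$, the event $\mathcal E\cap\{\psi_j(W)\in U_j\}$ has probability at least $1/(2k)$. Fix all variables except $z_{j1},\dots,z_{jq}$ so that its conditional probability is still at least $1/(2k)$.

The map $(z_{j1},\dots,z_{jq})\mapsto\psi_j(W)$ has Jacobian $(kq)^{-q}\Delta_j(W,\xi^j)$. It is the composition of $\psi_j$ with an affine map, so it belongs to a fixed definable family. Lemma 13(c) and (22) give $\lambda_q(U_j)\ge c\Psi_\sigma$. This holds for every chart and selection, so $\tau(\Gamma_t^\Lambda)\ge c\Psi(t)$. □

**Proof of Theorem 10.** Use the coordinates $(x,w_1,y_1,\dots,w_J,y_J)$, and let $Tf=\partial_{y_1}\cdots\partial_{y_J}f(0)$. Put

$$a_i=(J+2)^{2i-1},\qquad b_i=(J+2)^{2i},\qquad B_i=b_1+\dots+b_i,\qquad B_0=0.$$

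Then $b_i=(J+2)a_i$ and $a_i>1+B_{i-1}$.

Let $U,U',U_1,\dots,U_J$ be uniform on $[0,1]$, and let $\epsilon$ be uniform on $\{0,1\}^J$, all independent. Let $\iota$ be the first index with $\epsilon_\iota=0$, and put $\iota=J+1$ if there is none. Set $\theta_i=U$ if $i=\iota$, and $\theta_i=U_i$ otherwise. We take for $\mu$ the distribution of the point $X$ with coordinates

$$x=UU',\qquad w_i=x^{a_i}\theta_i,\qquad y_i=x^{b_i}\epsilon_i .$$

Given $\epsilon$, the density of $(x,\theta)$ on the unit cube is

$$p_\iota=\theta_\iota^{-1}1_{\{\theta_\iota>x\}}\quad(\iota\le J),\qquad p_{J+1}=\log(1/x).$$

For small $h>0$ put $l_{J+1}=\log(1/h)$ and $l_i=\log l_{i+1}$, so that $l_1=\log_{J+1}(1/h)$. We prove two statements.

(i) Some $f$ with $\|f\|\le C$ and $Tf=h$ has $\int f^2\mathrm d\mu\le Ch^{2B_J+3}l_1$.

(ii) Every $f$ with $\|f\|\le1$ and $Tf=h$ has $\int f^2\mathrm d\mu\ge ch^{2B_J+3}l_1$.

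By (7), they imply the theorem with $r=1/(2B_J+3)$.

For (i), take $\chi$ and $\varphi$ as in Example 11, and put

$$f(X)=h\,\chi(X/h)\prod_{i=1}^J\big(y_i-x^{b_i}\varphi(l_{i+1}w_i/h^{a_i})\big).$$

Then $Tf=h$. For $|X|\le h$, each factor of the product is $O(h)$. Its derivatives of orders $1,\dots,J+1$ are bounded, because $h^{b_i-(J+1)a_i}l_{i+1}^{J+1}\to0$. Hence $\|f\|\le C$.

At a design point with $x\le h$, the $i$th factor has modulus at most $x^{b_i}$. If $\epsilon_i=1$, it vanishes unless $\theta_i\le2(h/x)^{a_i}/l_{i+1}$. If $\epsilon_i=0$, it vanishes unless $\theta_i\ge1/l_{i+1}$. The integral of $1/\theta_i$ over the latter range is $l_i$, and $\sum a_i\le2B_J$. Hence a component with index $\iota$ contributes at most

$$Ch^{2B_J+3}\,l_\iota\prod_{i<\iota}l_{i+1}^{-1}\le Ch^{2B_J+3}l_1$$

to $\int f^2\mathrm d\mu$. This proves (i).

For (ii), put $f_i=\partial_{y_{i+1}}\cdots\partial_{y_J}f$, so that $f_J=f$. These functions have bounded Lipschitz constants. Fix $x\in[ch/2,ch]$ with a small constant $c$. Let $X^{(i)}$ be obtained from $X$ by replacing the pairs $(w_j,y_j)$ with $j>i$ by zero. Call $X^{(i)}$ *large* if

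$$|f_i(X^{(i)})|\ge4^{-i-1}hx^{B_i}.$$

Since $f_0(0)=h$, the point $X^{(0)}$ is large.

Suppose $X^{(i-1)}$ is large, and fix $\theta_i$. The two values of $\epsilon_i$ give two points $X^{(i)}$. They are joined by a segment of length $x^{b_i}$ which lies within distance $2x^{a_i}=o(hx^{B_{i-1}})$ of $X^{(i-1)}$. On this segment, $\partial_{y_i}f_i=f_{i-1}$ has constant sign and modulus at least $\frac124^{-i}hx^{B_{i-1}}$. Hence at least one of the two points is large.

Define the *weight* of $X^{(i)}$ by summing $p_\iota1_{\{X^{(J)}\text{ is large}\}}$ over $\epsilon_{i+1},\dots,\epsilon_J$ and integrating over $\theta_{i+1},\dots,\theta_J$. By the preceding paragraph, a large point $X^{(i)}$ with $\iota=i$ has weight at least $p_i$.

We claim that a large point $X^{(i)}$ with $\epsilon_1=\dots=\epsilon_i=1$ has weight at least $cl_{i+1}$. For $i=J$ the weight is $\log(1/x)\ge l_{J+1}$. If the claim holds for $i$, then the weight of such a point $X^{(i-1)}$ is at least

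$$\int_x^1\min(cl_{i+1},1/\theta_i)\,\mathrm d\theta_i\ge\log(cl_{i+1})\ge l_i/2 .$$

This proves the claim by downward induction, so $X^{(0)}$ has weight at least $cl_1$. At every large point $X^{(J)}$ we have $f^2\ge ch^{2B_J+2}$. Integration over $x$ gives (ii). □

## REFERENCES

[1] K. Bertin and N. Klutchnikoff: A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359 (2026).

[2] P. J. Bickel and B. Li: Local polynomial regression on unknown manifolds. IMS Lecture Notes Monogr. Ser. *54* (2007), 177–186.

[3] E. Bierstone and P. D. Milman: Semianalytic and subanalytic sets. Publ. Math. Inst. Hautes Études Sci. *67* (1988), 5–42.

[4] G. Comte, J.-M. Lion, and J.-P. Rolin: Nature log-analytique du volume des sous-analytiques. Illinois J. Math. *44* (2000), 884–888.

[5] D. L. Donoho: Statistical estimation and optimal recovery. Ann. Statist. *22* (1994), 238–270.

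[6] L. van den Dries and C. Miller: On the real exponential field with restricted analytic functions. Israel J. Math. *85* (1994), 19–56.

[7] L. van den Dries and C. Miller: Geometric categories and o-minimal structures. Duke Math. J. *84* (1996), 497–540.

[8] J. Fan: Local linear regression smoothers and their minimax efficiencies. Ann. Statist. *21* (1993), 196–216.

[9] C. Fefferman: A generalized sharp Whitney theorem for jets. Rev. Mat. Iberoamericana *21* (2005), 577–688.

[10] S. Gaïffas: Convergence rates for pointwise curve estimation with a degenerate design. Math. Methods Statist. *14* (2005), 1–27.

[11] A. J. Hoffman: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards *49* (1952), 263–265.

[12] S. Kpotufe: k-NN regression adapts to local intrinsic dimension. In: Advances in Neural Information Processing Systems 24, 2011. arXiv:1110.4300.

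[13] F. Liese and I. Steinke: A note on the rate of convergence of local polynomial estimators in regression models. Kybernetika *37* (2001), 585–603.

[14] J. Schmidt-Hieber and P. Zamolodtchikov: Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. Bernoulli *30* (2024). arXiv:2204.05003.

[15] P. Shvartsman: The Whitney extension problem and Lipschitz selections of set-valued mappings in jet-spaces. Trans. Amer. Math. Soc. *360* (2008). arXiv:math/0601711.

[16] C. J. Stone: Optimal rates of convergence for nonparametric estimators. Ann. Statist. *8* (1980), 1348–1360.

[17] Y. Wang, N. Deb, and D. Mukherjee: Phase transition in nonparametric minimax rates for covariate shifts on approximate manifolds. arXiv:2507.00889 (2025).

[18] S. Watanabe: Algebraic Geometry and Statistical Learning Theory. Cambridge University Press, Cambridge 2009.

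[19] Y. Yomdin and G. Comte: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Math. 1834, Springer, Berlin 2004.
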